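# Global Singularity-free Adaptive Control of a Bicopter with Unknown Input Map and Bounded Rotor Thrusts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a smooth adaptive state-feedback controller for a bicopter with bounded rotor thrusts and an unknown, constant, affine input map. The controller uses no bounds on the unknown parameters and none of their signs. We consider sufficiently smooth references with bounded acceleration, jerk, and snap that stay away from free fall and from the rotor limits by arbitrarily small, unknown margins. For these references, the tracking error converges to zero from every initial state of the vehicle and the controller, even under finite-energy disturbances. Without disturbances, the tracking equilibria with exact estimates and small feedback amplitude are Lyapunov stable, and a persistently exciting reference yields exponential convergence of the tracking and parameter errors. The feasibility condition is sharp: it describes the interior of the set of input maps for which any admissible input achieves tracking. For a hovering bicopter, it is necessary and sufficient for stabilizability.

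**keywords:** adaptive control, input constraints, unknown control direction, bicopter, multicopter.

## I. INTRODUCTION

Multicopters often carry loads that change their mass, inertia, and center of mass. Since each rotor delivers only a bounded, nonnegative thrust, these changes also determine how much authority remains for feedback. A controller must therefore cope with an unknown input map and an unknown actuation margin at the same time.

For known parameters, bounded-input stabilization and tracking of planar vehicles are well developed [2]–[4]. Martins, Cardeira, and Oliveira [5] recently obtained global tracking in three dimensions with bounded thrust and torque, using hybrid feedback and the values of the mass and inertia. For unknown parameters, Roza and Maggiore [6] stabilize hover almost globally, with integral action for the mass. The recent designs [7], [8] adapt both mass and inertia, but their guarantees are local and their inputs are unconstrained. Uncertain rotor configurations are treated in [9] for fully actuated vehicles.

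The starting point of this paper is the adaptive backstepping controller of Portella Delgado and Goel [1] for a bicopter with unknown mass and inertia. Their Theorem 1 asserts asymptotic stability of the backstepping errors without inverting any parameter estimate. However, the controller is defined only while the total thrust is nonzero, which is assumed rather than enforced [1, Remark 1]. It also requires the signs of the parameters and unconstrained inputs, and its derivation treats the reference as constant.

This paper removes these four restrictions together. Theorem 1 gives one smooth controller that globally tracks every regular, strictly feasible reference (Assumptions 1 and 2), without knowing the input map or the feasibility margin. Theorem 2 shows that, for a given regular reference, this covers almost every bicopter that can track it under any admissible input. To our knowledge, global tracking with an unknown input map under the individual rotor limits has not previously been established for this vehicle.

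Several ingredients are known. The saturated feedback follows [10], [11], and the filter and its change of coordinates follow [5]. The estimator is a standard passive identifier [12], [13]. Unknown control directions are classically handled by unbounded gains [14], whereas we use excitation that the controller switches on itself. This idea is due to earlier work on indirect adaptive control, such as [15]; see also the triggered identifier in [16]. The phase equation that times the excitation resembles the excitable-cell model of [17].

The contribution is a smooth mechanism that responds to singularity and saturation of the estimated model in the same way. Each probe contracts both the estimation error and the feedback amplitude, regardless of the state of the vehicle, and this forces probing to stop.

Section II states the model and the assumptions. Section III constructs the controller and proves the two theorems. Section IV applies them to two trajectories, and Section V concludes.

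## II. PROBLEM FORMULATION

Let $r=(r_1,r_2)\in\mathbb R^2$ be the position of the center of mass and $\phi\in\mathbb R$ the roll angle. Let $R(\phi)$ be the rotation by $\phi$, and define $\mathbf j\triangleq(0,1)$ and $n(\phi)\triangleq R(\phi)\mathbf j=(-\sin\phi,\cos\phi)$. Tuples are column vectors, $|\cdot|$ is the Euclidean or Frobenius norm, and $|\cdot|_\infty$ is the maximum norm.

The equations of motion are
$$
\ddot r=w_1n(\phi)-g\mathbf j+d_r,\qquad \ddot\phi=w_2+d_\phi, \tag{1}
$$
where $d=(d_r,d_\phi)\in L^2[0,\infty)$ is a disturbance. The accelerations $w=(w_1,w_2)$ depend on the input $u\in\mathbb R^2$ through
$$
w=Bu+b=\Theta\bar u,\qquad \bar u\triangleq(u,1),\qquad |u|_\infty\le u_{\max}. \tag{2}
$$
The constant matrix $\Theta\triangleq[B\ \ b]\in\mathbb R^{2\times3}$ is unknown. The state $(r,\dot r,\phi,\dot\phi)$ is measured, and $g>0$ and $u_{\max}\in\{1,\infty\}$ are known.

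Physically, $w=(F/m,M/J)$, where $F$ is the total thrust, $M$ the moment, $m$ the mass, and $J$ the inertia. The vehicle of [1], before the dynamic extension introduced there for design purposes, is the case $u_{\max}=\infty$, $u=(F,M)$, $B=\operatorname{diag}(1/m,1/J)$, $b=0$.

For bounded rotors, let $u_{\max}=1$, and let rotor $i$ produce the thrust $f_i=\bar f_i(1+u_i)/2\in[0,\bar f_i]$ at the arm $\ell_i$. Then $F=f_1+f_2$, $M=\ell_2f_2-\ell_1f_1$, and
$$
B=\frac12\begin{bmatrix}\bar f_1/m&\bar f_2/m\\-\ell_1\bar f_1/J&\ell_2\bar f_2/J\end{bmatrix},\qquad b=B\begin{bmatrix}1\\1\end{bmatrix}, \tag{3}
$$
where $m,J,\bar f_i,\ell_i>0$. The general model (2) also allows interchanged motors, idle thrust, and a constant moment bias.

**Assumption 1 (regular reference).** The reference $r_{\rm d}:[0,\infty)\to\mathbb R^2$ is $C^4$. Its derivatives of orders 2, 3, and 4 are bounded and uniformly continuous, and $q_{\rm d}\triangleq\ddot r_{\rm d}+g\mathbf j$ is bounded away from zero.

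Write $q_{\rm d}=a_{\rm d}n(\phi_{\rm d})$, where $a_{\rm d}\triangleq|q_{\rm d}|$ and $\phi_{\rm d}$ is continuous. Then $\phi_{\rm d}$ is $C^2$, $\dot\phi_{\rm d}$ is bounded, and $w_{\rm d}\triangleq(a_{\rm d},\ddot\phi_{\rm d})$ is bounded and uniformly continuous.

**Assumption 2 (strict feasibility).** The matrix $B$ is nonsingular, and $u_{\rm d}\triangleq B^{-1}(w_{\rm d}-b)$ satisfies $u_*\triangleq\sup_{t\ge t_0}|u_{\rm d}(t)|_\infty<u_{\max}$ for some $t_0\ge0$.

For $u_{\max}=\infty$, Assumption 2 says only that $\det B\ne0$. Define the margin
$$
\mu_*\triangleq(\det B)^2\big(1-(u_*/u_{\max})^2\big)>0 .
$$
The controller knows neither $\mu_*$ nor $t_0$, and it uses no future values of the reference. The objective is to drive
$$
e\triangleq(r-r_{\rm d},\ \dot r-\dot r_{\rm d},\ \phi-\phi_{\rm d},\ \dot\phi-\dot\phi_{\rm d})
$$
to zero.

## III. ADAPTIVE CONTROL

We first design a command $w_{\rm c}$ that can be kept arbitrarily close to $w_{\rm d}$, and then realize it through the unknown input map.

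Fix a smooth nondecreasing function $\beta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Define $\sigma(s)\triangleq\int_0^s(1-\beta(|t|))\,dt$. This function is smooth, odd, nondecreasing, bounded by 2, and equal to the identity on $[-1,1]$. For $\varepsilon>0$, define
$$
K_\varepsilon(x_1,x_2)\triangleq-4\varepsilon\,\sigma\!\Big(\frac{x_2}{4\varepsilon}\Big)-\varepsilon\,\sigma\!\Big(\frac{x_1+x_2}{\varepsilon}\Big). \tag{4}
$$
Note that $|K_\varepsilon|\le10\varepsilon$, that $K_\varepsilon$ is globally Lipschitz uniformly in $\varepsilon$, and that $K_\varepsilon=-x_1-2x_2$ near the origin. It acts on vectors componentwise. The amplitude $\varepsilon$ will be a controller state.

Unless stated otherwise, $C$ denotes a constant that depends only on $\Theta$, the reference, $g$, and $\beta$. Its value may change between occurrences.

### A. $e_1$ and $e_2$ stabilization

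Define $e_1\triangleq r-r_{\rm d}$ and $e_2\triangleq\dot e_1$. Consider the dynamic extension with state $\eta=(\eta_1,\eta_2)\in\mathbb R^2\times\mathbb R^2$ given by
$$
\dot\eta_1=\eta_2,\qquad\dot\eta_2=-\eta_1-2\eta_2+K_\varepsilon(z_1,z_2), \tag{5}
$$
where $z_1\triangleq e_1+2e_2+\eta_1$ and $z_2\triangleq e_2+2\eta_1+\eta_2$. Define $\Delta\triangleq w_1n(\phi)-q_{\rm d}-\eta_1+d_r$. Then $\dot e_2=\eta_1+\Delta$, and thus
$$
\dot z_1=z_2+2\Delta,\qquad\dot z_2=K_\varepsilon(z_1,z_2)+\Delta. \tag{6}
$$
To make $\Delta$ small, the thrust must be aligned with $q_{\rm d}+\eta_1$.

### B. $e_3$ and $e_4$ stabilization

Define $L\triangleq a_{\rm d}^{-1}R(\phi_{\rm d})^{\rm T}$, $\zeta\triangleq L\eta_1$, and
$$
\psi\triangleq-\big(1-\beta(3|\zeta|)\big)\arctan\frac{\zeta_1}{1+\zeta_2}, \tag{7}
$$
with $\psi\triangleq0$ for $|\zeta|\ge2/3$. Thus $\psi$ is a smooth, compactly supported function of $\zeta$ that vanishes at $\zeta=0$. By (5), $\dot\psi$ and $\ddot\psi$ are explicit functions of available signals.

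Define $e_3\triangleq\phi-\phi_{\rm d}-\psi$, $e_4\triangleq\dot e_3$, and
$$
w_{\rm c}\triangleq\begin{bmatrix}n(\phi_{\rm d}+\psi)^{\rm T}(q_{\rm d}+\eta_1)\\ \ddot\phi_{\rm d}+\ddot\psi+K_\varepsilon(e_3,e_4)\end{bmatrix}. \tag{8}
$$
Then
$$
\dot e_3=e_4,\qquad\dot e_4=K_\varepsilon(e_3,e_4)+(w_2-w_{{\rm c}2})+d_\phi. \tag{9}
$$
Since $q_{\rm d}+\eta_1=a_{\rm d}R(\phi_{\rm d})(\mathbf j+\zeta)$, it follows from (7) that
$$
w_{{\rm c}1}\,n(\phi_{\rm d}+\psi)=q_{\rm d}+\eta_1\qquad\text{if }|\zeta|\le1/3. \tag{10}
$$
The matrices $L,\dot L,\ddot L$ are bounded, so the chain rule yields
$$
\begin{aligned}
|\zeta|+|\psi|+|\dot\psi|&\le C|\eta|,\\
|w_{\rm c}-w_{\rm d}|&\le C\big(|\eta|+|\eta|^2+|K_\varepsilon(z_1,z_2)|+|K_\varepsilon(e_3,e_4)|\big).
\end{aligned} \tag{11}
$$

### C. Parameter update law

Define the measured signals
$$
y\triangleq\big(n(\phi)^{\rm T}e_2,\ \dot\phi\big),\qquad\gamma\triangleq\big(\dot\phi\,n'(\phi)^{\rm T}e_2-n(\phi)^{\rm T}q_{\rm d},\ 0\big).
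$$
By (1), $\dot y=\Theta\bar u+\gamma+d_y$, where $d_y\triangleq(n(\phi)^{\rm T}d_r,d_\phi)$ satisfies $|d_y|\le|d|$. Consider the update law
$$
\dot{\hat y}=\hat\Theta\bar u+\gamma+\tilde y,\qquad\dot{\hat\Theta}=\tilde y\bar u^{\rm T}, \tag{12}
$$
where $\tilde y\triangleq y-\hat y$ and $\hat\Theta=[\hat B\ \ \hat b]$. With $\tilde\Theta\triangleq\Theta-\hat\Theta$,
$$
\dot{\tilde y}=-\tilde y+\tilde\Theta\bar u+d_y,\qquad\dot{\tilde\Theta}=-\tilde y\bar u^{\rm T}. \tag{13}
$$
The function $V\triangleq|\tilde y|^2+|\tilde\Theta|^2$ therefore satisfies
$$
\dot V=-2|\tilde y|^2+2\tilde y^{\rm T}d_y\le-|\tilde y|^2+|d|^2. \tag{14}
$$

### D. Control law

The input $\hat B^{-1}(w_{\rm c}-\hat b)$ may be undefined or may violate the limits. To detect both failures, define
$$
D\triangleq\det\hat B,\qquad N\triangleq\operatorname{adj}(\hat B)(w_{\rm c}-\hat b),\qquad\mu_i\triangleq D^2-(N_i/u_{\max})^2 \tag{15}
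$$
for $i=1,2$. If $\mu_1,\mu_2>0$, then $D\ne0$ and $|N/D|_\infty<u_{\max}$. Define the gate $\kappa$ and the alarm $\rho$ by
$$
\kappa\triangleq\beta\Big(\frac{\mu_1}{\varepsilon}\Big)\beta\Big(\frac{\mu_2}{\varepsilon}\Big),\qquad
\rho\triangleq1-\beta\Big(\frac{\mu_1}{2\varepsilon}\Big)\beta\Big(\frac{\mu_2}{2\varepsilon}\Big)\big(1-\beta(6|\zeta|)\big).
$$

Next, let $h$ and $\chi$ be the smooth 6-periodic functions given on $[0,6]$ by
$$
h(\tau)\triangleq\beta(\tau)\beta(7-\tau),\qquad\chi(\tau)\triangleq\beta(\tau-1)\beta(6-\tau).
$$
Within this period, $h=0$ on $[0,1]$ and $h=1$ on $[2,5]$, while $\chi=1$ on $[3,4]$ and $\chi=0$ outside $(2,5)$. Let $p(\tau)\triangleq\frac12(\cos2\pi\tau,\sin2\pi\tau)$.

The control law is
$$
u=\big(1-\chi(\tau)\big)\,\kappa\,\frac ND+\chi(\tau)\,p(\tau), \tag{16}
$$
$$
\dot\tau=h(\tau)+\big(1-h(\tau)\big)\rho,\qquad\dot\varepsilon=-\chi(\tau)\,\varepsilon, \tag{17}
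$$
where $\kappa N/D\triangleq0$ if $\kappa=0$.

The gate vanishes in a neighborhood of every point with $D=0$. Hence the controller is a $C^\infty$ function of the states and the reference signals for all $\varepsilon>0$. Furthermore, $|u|_\infty<u_{\max}$ always holds. In particular, both rotor thrusts of the bicopter (3) stay strictly between their limits.

A *probe* is a time interval on which $\tau$ runs from $6j+3$ to $6j+4$ for some integer $j$. Let $t_1<t_2<\cdots$ be the starting times of the probes. Since $0\le\dot\tau\le1$, we have $t_{k+1}-t_k\ge6$. The $k$th probe is the interval $[t_k,t_k+1]$. On it, $u(t)=p(t-t_k)$, and $\varepsilon$ decreases by the factor ${\rm e}^{-1}$.

Define the set of exceptional times
$$
\mathcal E\triangleq\{t\ge0:\ \rho(t)=1\ \text{or}\ \chi(\tau(t))>0\}.
$$
Note that $\dot\tau=1$ on $\mathcal E$, whereas
$$
t\notin\mathcal E\quad\Longrightarrow\quad D^2>2\varepsilon,\quad u=N/D,\quad\hat\Theta\bar u=w_{\rm c},\quad|\zeta|<1/3. \tag{18}
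$$
Finally, $\varepsilon$ is nonincreasing and the filter (5) has all its poles at $-1$, so
$$
|\eta(t)|\le C\big({\rm e}^{-(t-s)/2}|\eta(s)|+\varepsilon(s)\big),\qquad t\ge s. \tag{19}
$$

### E. Stability Analysis

Let $\mathcal D$ be the vector space of signals of the form $\dot P+Q$, where $P$ is locally absolutely continuous, $Q$ is locally integrable, and $P(t),Q(t)\to0$ as $t\to\infty$. These are diminishing perturbations in the sense of [18]. We use three properties.

- $L^2\subset\mathcal D$. Indeed, for $v\in L^2$, take $P=Q=\int_0^t{\rm e}^{s-t}v(s)\,ds$.
- If $a$ is $C^1$ and $a,\dot a$ are bounded, then $a\mathcal D\subset\mathcal D$, since $a(\dot P+Q)=\frac{d}{dt}(aP)+aQ-\dot aP$.
- A uniformly continuous member of $\mathcal D$ tends to zero, since its averages over windows of any fixed length do.

**Lemma 1.** Let $\varepsilon>0$ be constant and let $v_1,v_2\in\mathcal D$. Then every solution of
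$$
\dot x_1=x_2+v_1,\qquad \dot x_2=K_\varepsilon(x_1,x_2)+v_2
$$
tends to zero.

*Proof.* By scaling, assume that $\varepsilon=1$. Write $(v_1,v_2)=\dot P+Q$. Since $K_1$ is globally Lipschitz, $x-P$ solves a system of the same form whose perturbations tend to zero. We may thus assume that $v_1,v_2\to0$.

Once $|v_2|\le1$, the inequality $|x_2|\ge4$ implies $\frac d{dt}|x_2|\le-4+2+1=-1$. Hence $|x_2|\le4$ after a finite time. From then on, $x_0\triangleq x_1+x_2$ satisfies
$$
\dot x_0=-\sigma(x_0)+v_1+v_2,\qquad\dot x_2=-x_2-\sigma(x_0)+v_2.
$$
For each $\delta\in(0,1)$ and all large $t$, $|x_0|\ge\delta$ implies $\frac d{dt}|x_0|\le-\delta/2$. Thus $x_0\to0$, and then $x_2\to0$. ∎

**Lemma 2.** Let $u$ be continuous on $[0,T]$, with $\int_0^T\bar u\bar u^{\rm T}dt$ positive definite. Then the transition map of the linear system (13) over $[0,T]$, with $d_y=0$, has operator norm less than 1 with respect to the norm $\sqrt V$.

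*Proof.* By (14), $V(T)\le V(0)$. Equality forces $\tilde y\equiv0$. By (13), $\tilde\Theta$ is then constant and $\tilde\Theta\bar u\equiv0$, so $\tilde\Theta=0$. Compactness of the unit sphere completes the proof. ∎

For $u=p$ and $T=1$, the integral equals $\operatorname{diag}(1/8,1/8,1)$. Hence there is an absolute constant $\lambda\in(0,1)$ that bounds the norm of the transition map over every probe.

**Lemma 3.** Under Assumptions 1 and 2, there exists $\delta>0$, independent of the solution, such that $\rho(t)=0$ whenever $t\ge t_0$ and $|\tilde\Theta(t)|+|\eta(t)|+\varepsilon(t)\le\delta$.

*Proof.* Each $\mu_i$ is a polynomial in $(\hat\Theta,w_{\rm c})$. At $(\Theta,w_{\rm d}(t))$ we have $N=(\det B)u_{\rm d}(t)$, so $\mu_i\ge\mu_*$ there for $t\ge t_0$. Since $w_{\rm d}$ is bounded,
$$
\mu_i\ge\mu_*-C\big(|\tilde\Theta|+|w_{\rm c}-w_{\rm d}|\big) \tag{20}
$$
whenever $t\ge t_0$ and the sum in parentheses is at most 1. By (11) and $|K_\varepsilon|\le10\varepsilon$, a sufficiently small $\delta$ ensures that $\mu_i\ge4\varepsilon$ and $|\zeta|\le1/6$, whatever the state of the vehicle. Then $\rho=0$. ∎

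Define $X\triangleq(e,\eta,\tilde y,\tilde\Theta)$, so that $(X,\varepsilon,\tau)$ is the closed-loop state.

**Theorem 1.** Consider the system (1), (2) with the controller (5), (8), (12), (16), (17). Let Assumptions 1 and 2 hold, and let $d\in L^2$.

(i) For every initial state with $\varepsilon(0)>0$, the solution exists on $[0,\infty)$ and satisfies $|u|_\infty<u_{\max}$. The signals $X,u,\tau,\varepsilon,1/\varepsilon$ and the set $\mathcal E$ are bounded, and
$$
e(t)\to0,\qquad u(t)-u_{\rm d}(t)\to0 .
$$

If, in addition, $d=0$, then the following statements hold.

(ii) If $t_0=0$, then the number of probes and the measure of $\mathcal E$ are at most $C\log(2+E_0)$, where $E_0\triangleq\sqrt{V(0)}+|\eta(0)|+\varepsilon(0)$.

(iii) For all $\varepsilon_0\in(0,\mu_*/4)$ and $\tau_0\in(0,1)$, the point $(X,\varepsilon,\tau)=(0,\varepsilon_0,\tau_0)$ is a uniformly stable equilibrium on $t\ge t_0$. If $r_{\rm d}$ is constant, then $e\to0$ exponentially along all solutions that start sufficiently close to it.

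(iv) Let $\bar w_{\rm d}\triangleq(w_{\rm d},1)$. Suppose that there exist $T,c>0$ such that
$$
\int_t^{t+T}\bar w_{\rm d}\bar w_{\rm d}^{\rm T}\,ds\ge cI\qquad\text{for all }t\ge t_0. \tag{21}
$$
Then $X\to0$ exponentially from every initial state, with an exponent that does not depend on that state. In particular, $\hat\Theta\to\Theta$.

*Proof.* (i) *Existence.* On the maximal interval of existence, $0\le\dot\tau\le1$ and $\varepsilon(0){\rm e}^{-t}\le\varepsilon(t)\le\varepsilon(0)$. By (14), (19), and (11), the signals $\tilde y,\hat\Theta,\eta,w_{\rm c}$, and hence $N$, are bounded. Since $D^2>\varepsilon$ wherever $\kappa>0$,
$$
|u|\le1+|N|/\sqrt\varepsilon. \tag{22}
$$
Thus $u$ is bounded on bounded intervals. By (1), so are the state of the vehicle and $\hat y=y-\tilde y$. The solution is therefore global.

*Finitely many probes.* Suppose that there are infinitely many probes. All forward transition maps of (13) have norm at most 1, so variation of constants gives
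$$
\sqrt{V(t_k+1)}\le\lambda\sqrt{V(t_k)}+\int_{t_k}^{t_k+1}|d|\,dt.
$$
Using $(\lambda a_1+a_2)^2\le\lambda a_1^2+a_2^2/(1-\lambda)$, the Cauchy–Schwarz inequality, and (14), we obtain
$$
V(t_{k+1})\le\lambda V(t_k)+\frac1{1-\lambda}\int_{t_k}^{t_{k+1}}|d|^2dt.
$$
Hence $V(t_k)\to0$, and (14) gives $V(t)\to0$. Also $\varepsilon\to0$, and thus $\eta\to0$ by (19).

By Lemma 3, $\rho=0$ for all large $t$, and then $\dot\tau=h(\tau)$. A solution of this equation cannot cross a zero of $h$. Hence $\tau$ is bounded, which is a contradiction.

Let $k_*<\infty$ be the number of probes. Then $\tau$ has a finite limit $\tau_\infty$. Since $\dot\tau=1$ on $\mathcal E$,
$$
\operatorname{meas}\mathcal E\le\tau_\infty-\tau(0)\le6k_*+7. \tag{23}
$$
The inequality $\dot\tau\ge h(\tau)$ implies that $h(\tau_\infty)=0$, and $\chi$ vanishes near every zero of $h$. Thus, after a finite time, $\chi(\tau)=0$ and $\varepsilon$ is a positive constant. By (22), $u$ is bounded.

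*Convergence of $e$.* By (14), $\tilde y\in L^2$. By (13), $\dot{\tilde y}\in L^\infty+L^2$, so $\tilde y$ is uniformly continuous. Hence $\tilde y\to0$, and
$$
\tilde\Theta\bar u=\dot{\tilde y}+\tilde y-d_y\in\mathcal D.
$$
The signal $\hat\Theta\bar u-w_{\rm c}$ is bounded and vanishes outside $\mathcal E$, so it belongs to $L^2$ by (23). Therefore $w-w_{\rm c}\in\mathcal D$. Lemma 1 applied to (9) gives $e_3,e_4\to0$. In particular, $\dot\phi=e_4+\dot\phi_{\rm d}+\dot\psi$ is bounded.

Next, write
$$
\begin{aligned}
\Delta={}&(w_1-w_{{\rm c}1})\,n(\phi)+w_{{\rm c}1}\big[n(\phi)-n(\phi-e_3)\big]\\
&+\big[w_{{\rm c}1}n(\phi_{\rm d}+\psi)-q_{\rm d}-\eta_1\big]+d_r.
\end{aligned} \tag{24}
$$
The first term is in $\mathcal D$ because $\dot\phi$ is bounded. The second tends to zero. The third is bounded and vanishes outside $\mathcal E$ by (10) and (18), so it is in $L^2$, as is the fourth.

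Thus $\Delta\in\mathcal D$, and Lemma 1 applied to each component of (6) gives $z_1,z_2\to0$. By (5), $\eta\to0$, and hence $e_1,e_2\to0$. It follows from (11) that $e\to0$ and $w_{\rm c}-w_{\rm d}\to0$. In particular, $X$ is bounded.

*Convergence of $u$.* The signal $w_{\rm c}$ is continuous and asymptotic to $w_{\rm d}$, so it is uniformly continuous. Moreover, $\hat\Theta$ is bounded and Lipschitz, $\zeta\to0$, and $\varepsilon$ is eventually constant. Hence $\rho$ is uniformly continuous. Since $0\le\rho\le\dot\tau$, it is also integrable, and so $\rho\to0$. Thus $\mathcal E$ is bounded.

For large $t$, (18) gives $u=N/D$ with $D$ bounded away from zero. Hence $\tilde\Theta\bar u\in\mathcal D$ is uniformly continuous and tends to zero. For large $t$, we conclude that
$$
B(u-u_{\rm d})=\tilde\Theta\bar u+w_{\rm c}-w_{\rm d}\to0.
$$

(ii) Suppose that there are at least $2k$ probes. For $t\ge t_k+1$, we have $\sqrt{V(t)}\le\lambda^kE_0$ and $\varepsilon(t)\le{\rm e}^{-k}E_0$. By (19) with $s=0$, $|\eta|\le CE_0$ at all times. Applying (19) again with $s=t_k+1$, and using $t_{2k}-t_k\ge6k$, yields
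$$
|\tilde\Theta|+|\eta|+\varepsilon\le C(\lambda^k+{\rm e}^{-k})E_0,\qquad t\ge t_{2k}+1.
$$
If the right side is at most the constant $\delta$ of Lemma 3, then $\dot\tau=h(\tau)$ from this time on, and no further probe occurs. Hence $k_*\le C\log(2+E_0)$, and (23) bounds the measure of $\mathcal E$.

(iii) Define $x\triangleq(e_3,e_4,z_1,z_2,\eta)$. By (11), $|x|$ and $|(e,\eta)|$ are bounded by constant multiples of each other.

Consider an interval $[s,t]$ disjoint from $\mathcal E$ on which $|\eta|\le1$ and every $K_\varepsilon$ operates in its linear region. There, $w-w_{\rm c}=\tilde\Theta\bar u$, and (24) gives $|\Delta|\le|\tilde\Theta\bar u|+C|e_3|$. The systems (9), (6), (5) then form a cascade whose linear parts have all eigenvalues at $-1$. Applying variation of constants to them in this order yields
$$
|x(t)|\le C{\rm e}^{-(t-s)/2}|x(s)|+C\int_s^t{\rm e}^{-(t-t')/2}|\tilde\Theta\bar u|\,dt'. \tag{25}
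$$

In the rest of this part, $C$ may also depend on $\varepsilon_0$. By (11), (20), and $4\varepsilon_0<\mu_*$, the point $(0,\varepsilon_0,\tau_0)$ has a neighborhood, independent of $t\ge t_0$, in which $\rho=h=\chi=0$, the conditions for (25) hold, and $u$ and $\hat B^{-1}$ are bounded.

While a solution that starts at time $s\ge t_0$ remains in this neighborhood, $\varepsilon$ and $\tau$ are constant and $V$ is nonincreasing. Thus (25) gives $|X(t)|\le C|X(s)|$. A solution that starts close enough to the point therefore never leaves the neighborhood. This proves that the point is a uniformly stable equilibrium.

Now let $r_{\rm d}$, and hence $u_{\rm d}$, be constant. Define $\xi\triangleq(\tilde y,\tilde\Theta\bar u_{\rm d})$, $S\triangleq|x|+|\xi|$, and $v\triangleq\sqrt{V(s)}$. Since
$$
\hat B(u-u_{\rm d})=w_{\rm c}-w_{\rm d}+\tilde\Theta\bar u_{\rm d},
$$
we have $|u-u_{\rm d}|\le CS$. Hence $|\tilde\Theta\bar u|\le|\xi|+CvS$, and (13) gives
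$$
\left|\dot\xi-\begin{bmatrix}-I&I\\-|\bar u_{\rm d}|^2I&0\end{bmatrix}\xi\right|\le CvS.
$$
The eigenvalues of this matrix have real part $-1/2$ because $|\bar u_{\rm d}|\ge1$. Variation of constants for $\xi$, combined with (25), yields
$$
S(t)\le C{\rm e}^{-(t-s)/4}S(s)+Cv\int_s^t{\rm e}^{-(t-t')/4}S(t')\,dt'.
$$
By Gronwall's inequality, $S$ decays exponentially if $Cv<1/4$.

(iv) The vectors $\bar u_{\rm d}$ and $\bar w_{\rm d}$ are related by a constant invertible matrix, so $\bar u_{\rm d}$ satisfies (21) with another positive constant. By the Arzelà–Ascoli theorem, the functions $u_{\rm d}(t+\cdot)$, $t\ge t_0$, have compact closure in $C([0,T];\mathbb R^2)$. Every element of this closure satisfies the hypothesis of Lemma 2.

The transition map of (13) is a Lipschitz function of $u$ on bounded subsets of $C([0,T];\mathbb R^2)$. Its norm therefore has a maximum $\lambda_1<1$ on the closure. Since $u-u_{\rm d}\to0$, for all large $t$,
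$$
\sqrt{V(t+T)}\le\tfrac12(1+\lambda_1)\sqrt{V(t)}.
$$
Thus $V$ decays exponentially. By (i), the estimate (25) holds for all large $s$, so $x$ decays exponentially as well. The exponent depends only on $\lambda_1$ and $T$. ∎

**Remark 1.** Part (i) allows every initial controller state, including $\hat\Theta=0$ and estimates with wrong signs. Convergence therefore persists after finitely many undetected jumps of $\Theta$, provided that the final value satisfies Assumption 2. No reinitialization is needed. If $\hat y(0)=y(0)$, then the bound in (ii) is independent of the initial state of the vehicle.

The next theorem compares Assumption 2 with what can be achieved when $\Theta$ is known.

**Theorem 2.** Let $u_{\max}=1$ and $d=0$, and fix a reference that satisfies Assumption 1. Let $\mathcal S$ be the set of $\Theta$ that satisfy Assumption 2. Let $\mathcal P$ be the set of $\Theta$ for which $e\to0$ for at least one initial state and one measurable input with $|u|_\infty\le1$.

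(i) $\mathcal S$ is the interior of $\mathcal P$, and $\mathcal P\setminus\mathcal S$ has Lebesgue measure zero. Both statements also hold within the family (3), regarded as parameterized by $(m,J)\in(0,\infty)^2$ with $\bar f_i,\ell_i$ fixed.

(ii) For the bicopter (3) and a constant reference, Assumption 2 is equivalent to
$$
mg\ell_2<(\ell_1+\ell_2)\bar f_1,\qquad mg\ell_1<(\ell_1+\ell_2)\bar f_2. \tag{26}
$$
If (26) fails, then there are initial states arbitrarily close to hover from which no admissible input achieves $e\to0$.

*Proof.* (i) Let $\Lambda$ be the nonempty compact set of limit points of $w_{\rm d}(t)$ as $t\to\infty$, and let $W\triangleq B[-1,1]^2+b$. Then $\mathcal S=\{\Theta:\Lambda\subset\operatorname{int}W\}$ is open, and $\mathcal C\triangleq\{\Theta:\Lambda\subset W\}$ is closed. Theorem 1 gives $\mathcal S\subset\mathcal P$.

Suppose that $e\to0$ under an admissible input. Then $y-(0,\dot\phi_{\rm d})\to0$, and the derivative of this signal is $w-w_{\rm d}+o(1)$. Hence the average of $w-w_{\rm d}$ over $[t,t+T]$ tends to zero for each $T>0$. The average of $w$ lies in the convex set $W$. Taking $T$ arbitrarily small and using the uniform continuity of $w_{\rm d}$ gives $\operatorname{dist}(w_{\rm d}(t),W)\to0$. Thus $\mathcal P\subset\mathcal C$.

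For fixed $B$, the set $\{b:[B\ \ b]\in\mathcal C\}$ is convex. At an interior point $b$ of this set, all small translates of $\Lambda$ lie in $W$, so $[B\ \ b]\in\mathcal S$. It follows that $\operatorname{int}\mathcal C\subset\mathcal S$, and hence $\operatorname{int}\mathcal P=\mathcal S$. The boundary of a convex set has measure zero, so Fubini's theorem shows that $\mathcal C\setminus\mathcal S$ has measure zero.

In the family (3), the rotor thrusts that produce $w\in\Lambda$ are
$$
f_1=\frac{\ell_2mw_1-Jw_2}{\ell_1+\ell_2},\qquad f_2=\frac{\ell_1mw_1+Jw_2}{\ell_1+\ell_2}. \tag{27}
$$
They are linear in $(m,J)$, so the parameters that belong to $\mathcal C$ form a convex set. They are strictly increasing in $m$, since $w_1>0$ on $\Lambda$. At an interior point of this convex set, we therefore have $0<f_i<\bar f_i$ for all $w\in\Lambda$, which is Assumption 2. Both conclusions follow as before.

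(ii) Setting $w=(g,0)$ in (27) gives (26). If the first inequality in (26) fails, then every admissible input satisfies
$$
\frac d{dt}\big(\ell_2m\dot r_2-J\dot\phi\big)=\ell_2F\cos\phi-M-mg\ell_2\le(\ell_1+\ell_2)f_1-mg\ell_2\le0.
$$
A negative initial value of $\ell_2m\dot r_2-J\dot\phi$, however small, thus prevents $e\to0$. If the second inequality fails, the same argument applies to $\ell_1m\dot r_2+J\dot\phi$. ∎

**Remark 2.** Theorem 1 does not assert convergence that is uniform over initial states, and the transient may be large. In particular, part (ii) bounds the number of probes but not the time of the last one. Without (21), the estimates need not converge to the true parameters.

## IV. EXAMPLES

This section checks the hypotheses analytically for a symmetric bicopter (3), with $\bar f_i=\bar f$, $\ell_i=\ell$, $g=9.81$, and $d=0$, in SI units.

### A. Elliptical Trajectory

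Consider the ellipse used in [1],
$$
r_{\rm d}=R(\pi/4)\,(5-5\cos\omega t,\ 3\sin\omega t),\qquad\omega=0.1.
$$
Since $|r_{\rm d}^{(k)}|\le5\cdot10^{-k}$ for $k\ge1$, we have $9.76\le a_{\rm d}\le9.86$ and
$$
|\ddot\phi_{\rm d}|\le|\ddot q_{\rm d}|/a_{\rm d}+|\dot q_{\rm d}|^2/a_{\rm d}^2<6\cdot10^{-5}.
$$
By (27), Assumption 2 holds whenever
$$
6\cdot10^{-5}J/\ell<\min\{9.76\,m,\ 2\bar f-9.86\,m\}.
$$
For the values $m=1$ and $J=0.2$ of [1], it suffices to take $\ell=0.1$ and $\bar f=4.94$. The thrust-to-weight ratio is then below $1.01$.

To verify (21), identify $\mathbb R^2$ with $\mathbb C$ and let $s={\rm e}^{{\rm i}\omega t}$. Then
$$
q_{\rm d}={\rm i}g+\omega^2{\rm e}^{{\rm i}\pi/4}(s+4/s).
$$
This rational function of $s$ has two distinct zeros with product 4. Its complex conjugate on the unit circle extends to a rational function $q_{\rm d}^*$ whose two zeros have product $1/4$. Hence some simple zero $s_0\ne0$ of $q_{\rm d}$ is not a zero of $q_{\rm d}^*$.

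Since $a_{\rm d}^2=q_{\rm d}q_{\rm d}^*$ has a simple zero at $s_0$, the function $a_{\rm d}$ is not rational in $s$. In contrast, $\dot\phi_{\rm d}=(\dot q_{\rm d}/q_{\rm d}-\dot q_{\rm d}^*/q_{\rm d}^*)/(2{\rm i})$ is rational with a pole at $s_0$, and so is $\ddot\phi_{\rm d}$. Thus $a_{\rm d}$, $\ddot\phi_{\rm d}$, and 1 are linearly independent, and (21) holds with $T=2\pi/\omega$.

By Theorem 1(iv), the tracking error and all six parameter errors converge exponentially from every initial state.

### B. Looping Trajectory

Consider $r_{\rm d}=A(\cos\omega t,\sin\omega t)$ with $A\omega^2>g$. Then $a_{\rm d}\ge A\omega^2-g>0$, so Assumption 1 holds, although the bicopter makes a full turn in every period. By (27), Theorem 1 applies whenever
$$
J|\ddot\phi_{\rm d}|/\ell<\min\{ma_{\rm d},\ 2\bar f-ma_{\rm d}\}
$$
throughout one period. If the opposite strict inequality holds at some time, then the inclusion $\mathcal P\subset\mathcal C$ in the proof of Theorem 2 shows that no admissible input achieves $e\to0$.

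## V. CONCLUSIONS

One smooth adaptive controller makes a bicopter track every regular, strictly feasible reference from every initial state. It respects the individual rotor limits and needs no information about the constant input map. For a given regular reference, it succeeds for almost every input map for which tracking is possible. It also achieves hover for every bicopter of the form (3) that can be stabilized there.

The analysis assumes full-state measurement and a real-valued roll angle. It does not cover persistent disturbances, measurement noise, nonsmooth references such as the Hilbert curve in [1], or free fall, for which see [19]. These cases and the extension to three dimensions are left for future work.

## REFERENCES

[1] J. M. Portella Delgado and A. Goel, "Singularity-free backstepping-based adaptive control of a bicopter with unknown mass and inertia," arXiv:2409.13081, 2024.

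[2] A. Zavala-Río, I. Fantoni, and R. Lozano, "Global stabilization of a PVTOL aircraft model with bounded inputs," *Int. J. Control*, vol. 76, 2003.

[3] A. Ailon, "Simple tracking controllers for autonomous VTOL aircraft with bounded inputs," *IEEE Trans. Autom. Control*, vol. 55, pp. 737–743, 2010.

[4] A. Gruszka, M. Malisoff, and F. Mazenc, "Tracking control and robustness analysis for planar vertical takeoff and landing aircraft under bounded feedbacks," *Int. J. Robust Nonlinear Control*, vol. 22, pp. 1899–1920, 2012.

[5] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069.

[6] A. Roza and M. Maggiore, "A class of position controllers for underactuated VTOL vehicles," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[7] M. R. J. Harandi, "Adaptive interconnection and damping assignment for a class of UAVs," arXiv:2612.40033.

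[8] S. Thapa and H. Bai, "Concurrent learning-based inertial parameter estimation and control of quadrotors," arXiv:2611.11555.

[9] A. Ali, A. Alharbat, C. Gabellieri, and A. Franchi, "Geometric adaptive control of fully actuated multirotors with uncertain rotor configurations and aerodynamics," arXiv:2612.03851.

[10] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, 1992.

[11] H. J. Sussmann, E. D. Sontag, and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[12] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[13] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, 1977.

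[14] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Syst. Control Lett.*, vol. 3, 1983.

[15] G. Kreisselmeier, "An indirect adaptive controller with a self-excitation capability," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[16] I. Karafyllis and M. Krstic, "Adaptive certainty-equivalence control with regulation-triggered finite-time least-squares identification, Part I: Design," arXiv:1609.03016.

[17] G. B. Ermentrout and N. Kopell, "Parabolic bursting in an excitable system coupled with a slow oscillation," *SIAM J. Appl. Math.*, vol. 46, 1986.

[18] A. Strauss and J. A. Yorke, "Perturbation theorems for ordinary differential equations," *J. Differential Equations*, vol. 3, 1967.

[19] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking with pivoted unidirectional actuation," arXiv:2604.05979.
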